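\documentclass[12pt]{article}

\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\inte}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}

\title{The Price of a Nonsymmetric Lyapunov Matrix in Switched Cone-preserving Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask what nonsymmetric solutions to the Lyapunov and Riccati inequalities certify when a cone-preserving system varies in time. We consider finitely many modes $A_j$ such that all $A_j+\alpha I$ preserve a common proper cone for some $\alpha>0$, which covers switched positive systems. First, we show that a common solution $P$ with positive definite symmetric part and sector angle $\theta$ keeps the growth rate under arbitrary switching below $2\theta\alpha/\pi$. For every $\theta$, the factor $2\theta/\pi$ is the best one valid in all dimensions. Further, on every proper cone of dimension at least three, every such $P$ that is not symmetric is a common solution for some family that switching destabilizes. In the plane, this cannot happen. Finally, for self-dual input and output cones, the nonsymmetric bounded real lemma bounds the time-varying $L_2$ gain once the damping $2\theta\alpha/\pi$ is added.
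\end{abstract}

\section{Introduction} \label{sec:intro}
A linear system is cone-preserving if trajectories that start in a given cone stay there, the main example being positive systems. Such systems allow unusual freedom in the choice of certificates. On the one hand, the solution to a Lyapunov or Riccati inequality may be given more structure. It can be taken diagonal for positive systems \cite{tanaka}, and there are counterparts on symmetric cones \cite{shen,dalin} and on certain self-dual cones \cite{mason}. On the other hand, it may be given less. Ebihara, Peaucelle and Arzelier \cite{ebihara} showed that any solution $P$ with $P+P^T\succ0$, symmetric or not, certifies stability or an $H_\infty$ norm bound for a positive system. Vladu \cite[Theorem 2]{vladu} extended the norm bound to systems that are monotone with respect to self-dual cones, and showed by example that nonsymmetric solutions arise naturally in synthesis.

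For a single time-invariant system, symmetric and nonsymmetric solutions are thus interchangeable. A symmetric solution, however, also defines a Lyapunov function, so if several modes share it, its guarantee survives arbitrary switching among them. This argument is unavailable when $P\neq P^T$, since $x\mapsto P^Tx$ is then not a gradient. A shared nonsymmetric solution does make every constant convex combination of the modes Hurwitz. But that property is known not to imply stability under switching for positive systems \cite{gurvits}, even in dimension three \cite{fainshil}; see also \cite{blanchini}. What a shared nonsymmetric solution does imply under switching seems not to have been asked.

Here we show that the guarantee weakens by an amount proportional to the angle $\theta$ of the smallest sector containing the numerical range of $P$. If the matrices $A_j+\alpha I$ preserve a proper cone, then the growth rate under switching is below $2\theta\alpha/\pi$. Positive systems of large dimension come arbitrarily close to this rate. Since $\theta<\pi/2$, doubling the damping $\alpha$ always restores stability, whatever the dimension or the conditioning of $P$. The same correction extends the nonsymmetric Riccati test of \cite{ebihara,vladu} to time-varying systems with self-dual input and output cones. We also obtain a family of linear matrix inequality (LMI) bounds on the growth rate. It contains the common quadratic Lyapunov bound and can improve on it by a factor of order $\sqrt n$ in dimension $n$.

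The proof dominates the trajectories by the solutions of a noncausal equation of fractional order $1+2\theta/\pi$. Several of its ingredients are borrowed. The frequency-domain inequality and the homotopy follow the method of integral quadratic constraints \cite{megretski}, and the angle is the largest phase of $P$ in the sense of \cite{wang}. The kernel we use is the resolvent density of a stable process with one-sided jumps, whose exponential form on a half-line is classical, cf.\ \cite[Chapter VII]{bertoin}. Nonsymmetric Lyapunov matrices also occur in stability tests for time-invariant fractional systems \cite{lu}.

Section \ref{sec:prel} fixes notation, Section \ref{sec:results} states the results and Section \ref{sec:example} gives two examples. The proofs are collected in Section \ref{sec:proofs}, and conclusions are drawn in Section \ref{sec:conclusions}.

\section{Preliminaries} \label{sec:prel}
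We write $|x|$ for the Euclidean norm, $\ev_j$ for the unit coordinate vectors and $\one$ for the vector of ones. The symbol $\lVert\cdot\rVert$ denotes the spectral norm, the $L_2$ norm or the $L_2$-induced norm, and $\langle\cdot,\cdot\rangle$ is the $L_2$ inner product. Definiteness of symmetric matrices is expressed by $\succ$ and $\succeq$, while $\geq$ is entrywise. The Fourier transform is $\hat g(\omega)=\int g(t)e^{-i\omega t}\,dt$, and complex powers are taken on the principal branch.

A convex cone $K\subseteq\R^n$ is proper if it is closed, pointed and has nonempty interior. Its dual is $K_*=\{y\mid y^Tx\ge0\text{ for all }x\in K\}$, and $K$ is self-dual if $K=K_*$. For vectors, $x\succeq_K y$ means $x-y\in K$. For a square matrix, $T\succeq_K0$ means $TK\subseteq K$. We use three standard facts. The first is the normality of proper cones, the second is immediate from the Peano--Baker series, and the third is Moreau's decomposition \cite{moreau}.

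\begin{lemma} \label{lem:cones}
Let $K\subseteq\R^n$ be a proper cone.
\begin{enumerate}
\item[(i)] There is a $\nu>0$ such that $0\preceq_K x\preceq_K y$ implies $|x|\le\nu|y|$.
\item[(ii)] If $T(t)\succeq_K0$ is bounded and measurable and $b\in\R$, then the transition matrix of $\dot x=(T(t)-bI)x$ preserves $K$ forward in time.
\item[(iii)] If $K$ is self-dual, then $u=u_+-u_-$ and $u_+^Tu_-=0$ for every $u\in\R^n$, where $u_\pm$ is the metric projection of $\pm u$ onto $K$.
\end{enumerate}
\end{lemma}

Let $\mathcal A=\{A_1,\dots,A_N\}\subseteq\R^{n\times n}$. A \emph{signal} is a measurable function $\lambda:\R\to\R^N$ with $\lambda(t)\ge0$ and $\one^T\lambda(t)=1$. It defines the system
\[
\dot x=A(t)x,\qquad A(t)=\sum_j\lambda_j(t)A_j,
\]
with transition matrix $\Phi(t,s)$. A \emph{switching signal} is piecewise constant and selects one mode at a time. The \emph{growth rate} $\mu(\mathcal A)$ is the infimum of all $b$ for which there is a $c$ such that $\lVert\Phi(t,s)\rVert\le ce^{b(t-s)}$ for all signals and all $t\ge s$. For $N=1$, this is the spectral abscissa.

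\begin{definition} \label{def:angle}
The angle of a matrix $P\in\R^{n\times n}$ with $P+P^T\succ0$ is
\[
\theta(P)=\max_{v\in\mathbb C^n\setminus\{0\}}|\arg(v^*Pv)|\in[0,\pi/2).
\]
\end{definition}

Throughout, $S=\frac12(P+P^T)$ and $W=\frac12(P-P^T)$. Since $v^*Sv$ is real and $v^*Wv$ is imaginary, $\tan\theta(P)=\lVert S^{-1/2}WS^{-1/2}\rVert$. Hence $\theta(P)=0$ exactly when $P$ is symmetric, and for $\theta\in[0,\pi/2)$ the bound $\theta(P)\le\theta$ is the LMI
\begin{equation} \label{eq:angle_lmi}
\begin{pmatrix}S\tan\theta&W\\W^T&S\tan\theta\end{pmatrix}\succeq0.
\end{equation}

\section{Results} \label{sec:results}
The Lyapunov inequality is treated in Subsection \ref{subsec:stability} and the Riccati inequality in Subsection \ref{subsec:gain}.

\subsection{Stability Analysis} \label{subsec:stability}
Given a proper cone $K\subseteq\R^n$ and $\alpha>0$, we consider families $\mathcal A$ with
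\begin{equation} \label{eq:pos}
A_j+\alpha I\succeq_K0,\qquad j=1,\dots,N,
\end{equation}
and matrices $P\in\R^{n\times n}$ with
\begin{equation} \label{eq:lyap}
P+P^T\succ0,\qquad A_j^TP^T+PA_j\prec0,\qquad j=1,\dots,N.
\end{equation}
Our main result is the following bound.

\begin{theorem} \label{thrm:bound}
If (\ref{eq:pos}) and (\ref{eq:lyap}) hold, then
\[
\mu(\mathcal A)<\frac{2\theta(P)}{\pi}\,\alpha .
\]
\end{theorem}
\begin{proof}
Deferred to Section \ref{sec:proofs}.
\end{proof}

As a dimension-free bound, this is optimal at every angle.

\begin{theorem} \label{thrm:sharp}
Let $\theta\in(0,\pi/2)$, $\alpha>0$ and $\varepsilon>0$. For some $n$, there are $\mathcal A$ and $P$ satisfying (\ref{eq:pos}) on the nonnegative orthant of $\R^n$, (\ref{eq:lyap}) and $\theta(P)=\theta$, such that a periodic switching signal produces a trajectory with
\[
|x(t)|\ge e^{(2\theta/\pi-\varepsilon)\alpha t},\qquad t\ge0.
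\]
\end{theorem}
\begin{proof}
Deferred to Section \ref{sec:proofs}.
\end{proof}

If the angle is unknown, the loss is a factor of two.

\begin{corollary} \label{cor:two}
Let $\mathcal T=\{T_1,\dots,T_N\}$ preserve a proper cone and let $\alpha>0$. If (\ref{eq:lyap}) holds for $A_j=T_j-\alpha I$, then
\[
\mu(\mathcal T)<\Big(1+\frac{2\theta(P)}{\pi}\Big)\alpha<2\alpha .
\]
No constant smaller than $2$ is valid for all $n$, $\mathcal T$ and $P$.
\end{corollary}
\begin{proof}
We have $\mu(\mathcal T)=\mu(\mathcal A)+\alpha$. Apply Theorem \ref{thrm:bound}, and Theorem \ref{thrm:sharp} with $\theta$ close to $\pi/2$.
\end{proof}

The next result identifies the pairs $(K,P)$ for which nothing is lost.

\begin{theorem} \label{thrm:lossless}
Let $K\subseteq\R^n$ be a proper cone, $\alpha>0$ and $P+P^T\succ0$. The following are equivalent:
\begin{enumerate}
\item[(i)] Every finite family $\mathcal A$ satisfying (\ref{eq:pos}) and (\ref{eq:lyap}) has $\mu(\mathcal A)<0$.
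\item[(ii)] $P=P^T$ or $n\le2$.
\end{enumerate}
If (ii) fails, then some such family has $\mu(\mathcal A)>0$.
\end{theorem}
\begin{proof}
Deferred to Section \ref{sec:proofs}.
\end{proof}

\begin{remark}
Every finite family of Metzler matrices satisfies (\ref{eq:pos}) on the orthant, as soon as no diagonal entry is below $-\alpha$. On a general proper cone, (\ref{eq:pos}) is more restrictive than cross-positivity, although every cross-positive matrix is a limit of matrices $T-\alpha I$ with $T\succeq_K0$ and $\alpha>0$ \cite{schneider}. Some rate such as $\alpha$ has to enter the bound, because (\ref{eq:lyap}) is unaffected by a change of time scale.
\end{remark}

\begin{remark} \label{rem:lmi}
Using $x^TSx$ as a Lyapunov function gives only
\[
\mu(\mathcal A)\le\tan\theta(P)\,\max_j\lVert S^{1/2}A_jS^{-1/2}\rVert,
\]
in which the factor $\tan\theta(P)$ is unbounded. Corollary \ref{cor:two} instead gives a usable test at every angle: if the LMIs (\ref{eq:angle_lmi}) and (\ref{eq:lyap}) are feasible for $A_j=T_j-\alpha I$, then $\mu(\mathcal T)<(1+2\theta/\pi)\alpha$. The choice $\theta=0$ is the common quadratic Lyapunov test.
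\end{remark}

\subsection{Performance Analysis} \label{subsec:gain}
Let each mode also have matrices $B_j\in\R^{n\times m}$ and $C_j\in\R^{p\times n}$, and form $A(t)$, $B(t)$ and $C(t)$ with the same signal. For an added damping $\sigma$, consider on $t\ge0$ the system
\begin{equation} \label{eq:sys}
\begin{aligned}
\dot x&=(A(t)-\sigma I)x+B(t)u,\qquad x(0)=0,\\
z&=C(t)x .
\end{aligned}
\end{equation}

\begin{theorem} \label{thrm:gain}
Let $K_x\subseteq\R^n$ be a proper cone, let $K_u\subseteq\R^m$ and $K_z\subseteq\R^p$ be self-dual proper cones, and let $\alpha,\gamma>0$. Suppose that $A_j+\alpha I\succeq_{K_x}0$, $B_jK_u\subseteq K_x$ and $C_jK_x\subseteq K_z$ for all $j$. Suppose also that $P+P^T\succ0$ and
\begin{equation} \label{eq:ric}
\frac1{\gamma^2}PB_jB_j^TP^T+A_j^TP^T+PA_j+C_j^TC_j\prec0,\qquad j=1,\dots,N.
\end{equation}
Then for $\sigma=2\theta(P)\alpha/\pi$ and every signal, system (\ref{eq:sys}) is exponentially stable and has $L_2$ gain less than $\gamma$.

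Conversely, for any $\theta\in(0,\pi/2)$ and $\sigma<2\theta\alpha/\pi$, there are positive systems of some dimension that satisfy these assumptions with $\theta(P)=\theta$, and for which (\ref{eq:sys}) has infinite gain under a periodic switching signal.
\end{theorem}
\begin{proof}
Deferred to Section \ref{sec:proofs}.
\end{proof}

\begin{remark}
For $N=1$, (\ref{eq:ric}) is condition (iv) of \cite[Theorem 2]{vladu}. If $A_j=-\alpha I$ for all $j$, then the added damping can be absorbed in a change of time scale. In that case, the gain of (\ref{eq:sys}) with $\sigma=0$ is less than $(1+2\theta(P)/\pi)\gamma$. We do not claim that this last factor is optimal.
\end{remark}

\section{Illustrative Examples} \label{sec:example}
Both examples are set on the nonnegative orthant, with indices taken modulo $n$.

\subsection{A Ring Destabilized by Switching}
Consider three populations that decay at rate $\alpha$. In mode $j$, population $j-1$ produces members of population $j$. Thus $A_j=T_j-\alpha I$ with $T_j=\ev_j\ev_{j-1}^T$. Let
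\[
P=\begin{pmatrix}2&-1&2\\2&2&-1\\-1&2&2\end{pmatrix}.
\]
Since $P/3$ is a rotation by $\pi/3$, we have $\theta(P)=\pi/3$. With $s=\one^Tx$,
\[
x^TPT_jx=(2s-3x_{j-1})x_{j-1}\le\tfrac13s^2,\qquad x^TPx=\tfrac32|x|^2+\tfrac12s^2\ge s^2 .
\]
Hence (\ref{eq:lyap}) holds for all $\alpha>1/3$.

On the other hand, $e^{\tau A_j}\ev_{j-1}\ge\tau e^{-\alpha\tau}\ev_j$. Cycling through the modes with dwell time $\tau=e$ gives $\mu(\mathcal A)\ge1/e-\alpha$. For $1/3<\alpha<1/e$, the modes therefore share a nonsymmetric solution and yet switching destabilizes them.

\subsection{A Gain over Quadratic Lyapunov Functions}
Let $n\equiv3\pmod4$ be prime and let $\Omega_{jl}$ be the Legendre symbol of $j-l$ modulo $n$. This is Paley's circulant matrix, which satisfies $\Omega^T=-\Omega$, $\Omega\one=0$ and $\Omega^T\Omega=nI-\one\one^T$. The matrix $M=\one\one^T+\Omega$ is nonnegative, and its eigenvalues $m_l$ are $n$ and $\pm i\sqrt n$. Put $T_j=\ev_j\ev_j^TM$ and $P=M+\eta I$ with $\eta>0$. The inequality $ab\le(a+b)^2/4$ and the Cauchy--Schwarz inequality give
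\[
x^TPT_jx=(P^Tx)_j(Mx)_j\le\Big(\one^Tx+\frac\eta2x_j\Big)^2\le\Big(1+\frac\eta4\Big)x^TPx .
\]
Letting $\eta\to0$ in Corollary \ref{cor:two}, we obtain $\mu(\mathcal T)\le2$.

Suppose instead that a symmetric $Q\succ0$ solves (\ref{eq:lyap}) for $T_j-\alpha I$. Averaging over cyclic shifts, we may take $Q$ circulant, with eigenvalues $q_l$. The symmetric part of a matrix $ab^T$ has largest eigenvalue $\frac12(a^Tb+|a||b|)$. Applying this to $Q^{1/2}T_jQ^{-1/2}$ gives
\[
2\alpha>1+\Big(\frac1n\sum_lq_l\Big)^{1/2}\Big(\frac1n\sum_l\frac{|m_l|^2}{q_l}\Big)^{1/2}\ge1+\frac1n\sum_l|m_l|\ge1+\sqrt n .
\]
So no common quadratic Lyapunov function proves a rate below $(1+\sqrt n)/2$. This is a comparison between the two LMIs only, as the linear function $\one^Tx$ also proves the rate $2$ here.

\section{Proofs} \label{sec:proofs}
We begin with three lemmas. For $\theta\in[0,\pi/2)$, put
\[
\delta=\frac{2\theta}\pi,\qquad\beta=1+\delta\in[1,2),
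\]
so that $\pi\beta/2=\pi/2+\theta$. Define, for $r>0$ and $s\in\mathbb C\setminus(-\infty,0]$,
\[
\rho(r)=\frac{r^\beta\sin2\theta}{\pi\,|1+e^{2i\theta}r^\beta|^2},\qquad
f(s)=\frac{s^{(1-\beta)/2}-s^{(1+\beta)/2}}{1-s^2},
\]
where $f(1)=\beta/2$ by continuity. Note that $\rho(r)\ge0$ and $f(r)>0$. The first identity below is used for the upper bound, and the second for its sharpness.

\begin{lemma} \label{lem:stieltjes}
For $s\in\mathbb C\setminus(-\infty,0]$, with $s\ne1$ in the first identity,
\begin{align}
\frac1{1-s^\beta}&=\frac1{\beta(1-s)}+\int_0^\infty\frac{\rho(r)}{s+r}\,dr, \label{eq:rep_g}\\
f(s)&=\frac{\cos\theta}{1+s}+\frac{\sin\theta}\pi\int_0^\infty\frac{f(r)}{s+r}\,dr. \label{eq:rep_f}
\end{align}
\end{lemma}
\begin{proof}
Suppose $F$ is holomorphic on the slit plane, is real on $(0,\infty)$ and extends continuously to each side of $(-\infty,0)$. Suppose also that $F(s)\to0$ as $|s|\to\infty$ and $sF(s)\to0$ as $s\to0$, uniformly in $\arg s$. Cauchy's formula on a keyhole contour then gives
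\[
F(s)=-\frac1\pi\int_0^\infty\frac{\im F(-r+i0)}{s+r}\,dr .
\]
The two limits are evident for both functions to which we apply this.

First take $F(s)=(1-s^\beta)^{-1}-(\beta(1-s))^{-1}$. Since $\beta<2$, the only zero of $1-s^\beta$ with $|\arg s|\le\pi$ is $s=1$, and there the poles cancel. On the upper side of the cut, $s^\beta=-e^{2i\theta}r^\beta$. Thus $\im F(-r+i0)=-\pi\rho(r)$, which proves (\ref{eq:rep_g}).

Next take $F(s)=f(s)-\cos\theta/(1+s)$. On the upper side of the cut, the numerator of $f$ equals
\[
e^{-i\theta}r^{(1-\beta)/2}+e^{i\theta}r^{(1+\beta)/2},
\]
and on the lower side it equals the conjugate. At $r=1$, both values are $2\cos\theta$. The continuation of $f$ from either side therefore has residue $\cos\theta$ at $s=-1$, so $F$ has no pole there. The same expression gives $\im F(-r+i0)=-f(r)\sin\theta$, which proves (\ref{eq:rep_f}).
\end{proof}

The next lemma is the central step. It dominates each forced trajectory by a function for which $P$ behaves like a symmetric solution. Let $\mathcal K$ be the closed convex cone of functions in $L_2(\R;\R^n)$ with values in $K$ almost everywhere.

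\begin{lemma} \label{lem:comparison}
Assume (\ref{eq:pos}) with $\alpha=1$ and (\ref{eq:lyap}), and let $\theta=\theta(P)$. There is a constant $c$ with the following property. For every signal and every $w\in\mathcal K$, there is a $y\in\mathcal K$ such that
\begin{equation} \label{eq:y}
\lVert y\rVert\le c\lVert w\rVert,\qquad\langle y,P(Ay+w)\rangle\ge0,
\end{equation}
and the solution of $\dot x=(A(t)-\delta I)x+w$, $x(0)=0$, satisfies $0\preceq_Kx(t)\preceq_Ky(t)$ for almost all $t\ge0$.
\end{lemma}
\begin{proof}
\underline{The kernel}: Define
\[
g(t)=e^{-\beta t}\quad(t\ge0),\qquad g(t)=\beta\int_0^\infty\rho(r)e^{\beta rt}\,dr\quad(t<0).
\]
Then $g\ge0$, and $g$ is integrable because $\rho(r)/r$ is. Hence $\mathcal Gv=g*v$ is a bounded operator on $L_2$ that preserves $\mathcal K$. For $\omega\ne0$, identity (\ref{eq:rep_g}) at $s=-i\omega/\beta$ gives
\[
\hat g(\omega)=\frac1{1+\Lambda(\omega)},\qquad
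\Lambda(\omega)=-\Big(\frac{-i\omega}{\beta}\Big)^\beta=\Big|\frac\omega\beta\Big|^\beta e^{i(\pi/2-\theta)\sgn\omega}.
\]
If $y=\mathcal Gv$, then $\hat v-\hat y=\Lambda\hat y$. The number $\hat y^*P\hat y$ lies in the sector $|\arg|\le\theta$, so its product with $\Lambda$ has nonnegative real part. By Parseval's identity,
\begin{equation} \label{eq:iqc}
\langle y,P(v-y)\rangle=\frac1{2\pi}\int_\R\re\big(\Lambda\,\hat y^*P\hat y\big)\,d\omega\ge0 .
\end{equation}

\underline{Construction of $y$}: Put $T(t)=A(t)+I\succeq_K0$ and consider, for $\tau\in[0,1]$ and $w\in L_2$, the equation
\begin{equation} \label{eq:homotopy}
y=\mathcal G(\tau Ty+w).
\end{equation}
By (\ref{eq:lyap}), there is an $\epsilon>0$ such that $\xi^TP\xi\ge\epsilon|\xi|^2$ and $\xi^TPA_j\xi\le-\epsilon|\xi|^2$ for all $\xi\in\R^n$ and all $j$. Since $\tau T-I=\tau A-(1-\tau)I$, inequality (\ref{eq:iqc}) shows that any $L_2$ solution of (\ref{eq:homotopy}) satisfies
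\begin{equation} \label{eq:apriori}
0\le\langle y,P((\tau T-I)y+w)\rangle\le-\epsilon\lVert y\rVert^2+\lVert P\rVert\lVert y\rVert\lVert w\rVert .
\end{equation}
Hence $\lVert y\rVert\le c\lVert w\rVert$ with $c=\lVert P\rVert/\epsilon$.

Suppose that for some $\tau$ there is a linear operator $X_\tau$ which preserves $\mathcal K$ and maps each $w\in L_2$ to a solution of (\ref{eq:homotopy}). This holds for $\tau=0$ with $X_0=\mathcal G$. By the above, $\lVert X_\tau\rVert\le c$. For $0<\eta\le1-\tau$ with $\eta c\max_j\lVert A_j+I\rVert\le\frac12$, the series
\[
X_{\tau+\eta}=\sum_{k\ge0}(\eta X_\tau T)^kX_\tau
\]
converges in norm and preserves $\mathcal K$. The function $y=X_{\tau+\eta}w$ satisfies $y=X_\tau(\eta Ty+w)$, so it solves (\ref{eq:homotopy}) with parameter $\tau+\eta$. Finitely many such steps reach $\tau=1$. For $w\in\mathcal K$, we take $y=X_1w\in\mathcal K$, and (\ref{eq:y}) follows from (\ref{eq:apriori}).

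\underline{Domination}: Let $v=Ty+w\in\mathcal K$ and $\xi(t)=\int_0^te^{-\beta(t-s)}v(s)\,ds$. For almost all $t\ge0$,
\[
y(t)-\xi(t)=\int_{\R\setminus[0,t]}g(t-s)v(s)\,ds\in K .
\]
Moreover, $\xi(0)=0$ and
\[
\dot\xi=(T-\beta I)\xi+w+T(y-\xi).
\]
Since $T-\beta I=A-\delta I$, variation of constants and Lemma \ref{lem:cones}(ii) give $0\preceq_Kx\preceq_K\xi\preceq_Ky$.
\end{proof}

The last lemma supplies the solutions $P$ for Theorem \ref{thrm:sharp}.

\begin{lemma} \label{lem:circulant}
Let $M$ be a real circulant matrix of order $n=2d+1\ge3$. For $|l|\le d$, let $m_l$ be its eigenvalue on the vector $(e^{2\pi ilj/n})_j$. If $\theta\in[0,\pi/2)$ and
\begin{equation} \label{eq:circ}
\alpha>\frac1{2n\cos\theta}\sum_{|l|\le d}\Big(|m_l|+\re\big(m_le^{-i\theta\sgn l}\big)\Big),
\end{equation}
then the matrices $A_j=\ev_j\ev_j^TM-\alpha I$ satisfy (\ref{eq:lyap}) for some $P$ with $\theta(P)=\theta$.
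\end{lemma}
\begin{proof}
For $\eta>0$, let $P$ be the circulant matrix with eigenvalues $p_l=(|m_l|+\eta)e^{-i\theta\sgn l}$. It is real because $p_{-l}=\bar p_l$. It is normal, so $S\succ0$ and $\theta(P)=\theta$. With $R=P^T+M$,
\[
x^TP\ev_j\ev_j^TMx\le\tfrac14(\ev_j^TRx)^2\le\tfrac14(\ev_j^TRS^{-1}R^T\ev_j)\,x^TPx .
\]
Each diagonal entry of a circulant matrix is the mean of its eigenvalues. Hence
\[
\tfrac14\ev_j^TRS^{-1}R^T\ev_j=\frac1{4n}\sum_l\frac{|\bar p_l+m_l|^2}{\re p_l}
\longrightarrow\frac1{2n}\sum_l\frac{|m_l|+\re(m_le^{-i\theta\sgn l})}{\cos(\theta\sgn l)}
\]
as $\eta\to0$. The limit is at most the right-hand side of (\ref{eq:circ}). For small $\eta$, we thus have $x^TPA_jx<0$ for all $x\ne0$ and all $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm:bound}]
After a change of time scale, $\alpha=1$. Let $\theta=\theta(P)$ and let $\Psi$ be the transition matrix of $A(t)-\delta I$. The constants below do not depend on the signal.

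Given $x_0\in K$, put $w(t)=\Psi(t,0)x_0$ on $[0,1]$ and $w(t)=0$ elsewhere. Then $w\in\mathcal K$, and the solution $x$ in Lemma \ref{lem:comparison} equals $\Psi(t,0)x_0$ for $t\ge1$. That lemma and Lemma \ref{lem:cones}(i) yield
\[
\int_1^\infty|\Psi(t,0)x_0|^2\,dt\le\nu^2c^2\int_0^1|\Psi(t,0)x_0|^2\,dt .
\]
The cone $K$ contains a basis, $\lVert A(t)-\delta I\rVert\le b$ for some $b$, and the set of signals is shift-invariant. Hence there is a $c_1$ such that $\int_s^\infty\lVert\Psi(t,s)\rVert^2dt\le c_1$ for all $s$.

We finish with the usual Datko argument. Integrating the derivative of $|\Psi(t,s)x_0|^2$ gives $\lVert\Psi(t,s)\rVert^2\le c_2=1+2bc_1$ for $t\ge s$. Therefore
\[
(t-s)\lVert\Psi(t,s)\rVert^2\le\int_s^t\lVert\Psi(t,r)\rVert^2\lVert\Psi(r,s)\rVert^2\,dr\le c_1c_2 .
\]
So $\Psi$ is uniformly bounded and has norm at most $\frac12$ over every interval of length $4c_1c_2$. It decays exponentially, uniformly in the signal, which means that $\mu(\mathcal A)<\delta$.
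\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm:sharp}]
Here $1<\beta<2$. We may assume $\varepsilon<1$, and by a change of time scale it suffices to treat one value of $\alpha$. For $\phi\in L_1(\R)$ with $\phi(-\omega)=\overline{\phi(\omega)}$, define
\[
J(\phi)=\frac1{4\pi\cos\theta}\int_\R\Big(|\phi|+\re\big(\phi\,e^{-i\theta\sgn\omega}\big)\Big)d\omega,\qquad
E(\phi)=\frac1{2\pi}\int_\R\frac{\phi(\omega)}{1-i\omega}\,d\omega .
\]
The first functional is the continuous form of the threshold in (\ref{eq:circ}). The second will measure growth under cyclic switching.

\underline{The extremal function}: On $\re s\ge0$, $s\ne0$, we have
\begin{equation} \label{eq:majorant}
|f(s)|^2\le c_0\min\{|s|^{1-\beta},|s|^{\beta-3}\}
\end{equation}
for some $c_0$. The right-hand side is decreasing in $|s|$ and integrable over $(0,\infty)$. Thus $\phi_0(\omega)=f(i\omega)^2$ is integrable, and Cauchy's formula in the right half-plane gives
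\[
E(\phi_0)=f(1)^2=\beta^2/4 .
\]
For $\omega>0$,
\[
\phi_0(\omega)e^{-i\theta}=\frac{\omega^{-\delta}\,(e^{-i\theta}-i\omega^\beta)^2}{(1+\omega^2)^2}.
\]
Since $|\zeta^2|+\re(\zeta^2)=2(\re\zeta)^2$, the beta integral and Euler's reflection formula give
\[
J(\phi_0)=\frac{\cos\theta}\pi\int_0^\infty\frac{\omega^{-\delta}\,d\omega}{(1+\omega^2)^2}
=\frac{\cos\theta}{2\pi}\,\Gamma\Big(\frac{1-\delta}2\Big)\Gamma\Big(\frac{3+\delta}2\Big)=\frac\beta4 .
\]
Consequently, $E(\phi_0)=\beta J(\phi_0)>0$.

\underline{Approximation}: By (\ref{eq:rep_f}), $f$ is the Laplace transform on $\re s>0$ of the nonnegative function
\[
k_0(t)=e^{-t}\cos\theta+\frac{\sin\theta}\pi\int_0^\infty f(r)e^{-rt}\,dr,\qquad t>0 .
\]
So $f^2$ is the Laplace transform of $k=k_0*k_0\ge0$, which we extend by zero to $t\le0$. For $\eta>0$, let
\[
\phi_\eta(\omega)=f(\eta+i\omega)^2\max\{1-\eta|\omega|,0\}.
\]
This continuous function has compact support. It is the Fourier transform of a nonnegative $k_\eta\in L_1$, namely the convolution of $e^{-\eta t}k(t)$ with a Fej\'er kernel. By (\ref{eq:majorant}) and dominated convergence, $\phi_\eta\to\phi_0$ in $L_1$ as $\eta\to0$. Fix $\eta$ with $E(\phi_\eta)>(\beta-\varepsilon)J(\phi_\eta)$.

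For $L>0$, put $\omega_l=2\pi l/L$ and
\[
q(t)=\frac1L\sum_{l\in\mathbb Z}\phi_\eta(\omega_l)e^{i\omega_lt}.
\]
This trigonometric polynomial has the same Fourier coefficients as the $L$-periodization of $k_\eta$, so $q\ge0$. The quantities
\begin{align*}
E_L&=\int_0^\infty q(t)e^{-t}\,dt=\frac1L\sum_l\frac{\phi_\eta(\omega_l)}{1-i\omega_l},\\
J_L&=\frac1{2L\cos\theta}\sum_l\Big(|\phi_\eta(\omega_l)|+\re\big(\phi_\eta(\omega_l)e^{-i\theta\sgn l}\big)\Big)
\end{align*}
are Riemann sums for $E(\phi_\eta)$ and $J(\phi_\eta)$. Fix $L$ so large that $E_L>(\beta-\varepsilon)J_L$. Then choose $n=2d+1$ so large that $d$ exceeds the degree of $q$ and, with $h=L/n$,
\[
\bar E=h\sum_{l\ge1}q(lh)e^{-lh}>(\beta-\varepsilon)J_L .
\]

\underline{The system}: With indices modulo $n$, define
\[
M_{jl}=\frac{q((j-l)h)}{\bar E},\qquad T_j=\ev_j\ev_j^TM,\qquad\alpha=\frac1{\beta-\varepsilon},\qquad A_j=T_j-\alpha I .
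\]
Condition (\ref{eq:pos}) holds since $M\ge0$. The matrix $M$ is circulant with eigenvalues $m_l=n\phi_\eta(\omega_l)/(L\bar E)$ for $|l|\le d$. The right-hand side of (\ref{eq:circ}) is therefore $J_L/\bar E<\alpha$, and Lemma \ref{lem:circulant} provides the required $P$.

For $j\in\mathbb Z$, let $v_j=\sum_{l<j}e^{lh}\ev_l$, the sum running over all integers $l<j$. By the definition of $\bar E$, we have $h\,\ev_j^TMv_j=e^{jh}$. Hence
\[
e^{hT_j}v_j\ge(I+hT_j)v_j=v_{j+1}.
\]
Use mode $j$ on $[jh,(j+1)h)$ and start at $x(0)=v_0$. This signal has period $L$, and induction gives $x(jh)\ge e^{-\alpha jh}v_j$ for $j\ge0$. In particular, $|x(jh)|\ge e^{-h}e^{(1-\alpha)jh}$. Since the coefficients are bounded, a sufficiently large multiple of this trajectory satisfies $|x(t)|\ge e^{(1-\alpha)t}$ for all $t\ge0$. Finally, $1-\alpha=(\delta-\varepsilon)\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm:lossless}]
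The change of coordinates $x\mapsto S^{1/2}x$ replaces $K$ by another proper cone and $P$ by $S^{-1/2}PS^{-1/2}$. We may thus assume that $P=I+W$.

\underline{$(ii)\Rightarrow(i)$}: If $P=P^T$, which includes $n=1$, apply Theorem \ref{thrm:bound}. Let $n=2$ and $\kappa=W_{12}$. A nonzero trajectory starting in $K$ stays in $K$. In polar coordinates $(r,\varphi)$, (\ref{eq:lyap}) gives
\[
r\dot r+\kappa r^2\dot\varphi=x^TP\dot x\le-\epsilon r^2
\]
for some $\epsilon>0$ independent of the signal. So $\log r+\kappa\varphi$ decreases at rate at least $\epsilon$. As $\varphi$ is confined to an interval of length less than $\pi$, we get $r(t)\le e^{\pi|\kappa|-\epsilon t}r(0)$. Since $K$ contains a basis, $\mu(\mathcal A)<0$.

\underline{$(i)\Rightarrow(ii)$}: Let $n\ge3$ and $W\ne0$. We construct a family with positive growth rate, which also proves the last assertion. The open cone
\[
U=\{a\in\inte K\mid P^Ta\in\inte K_*\}
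\]
is nonempty. Otherwise, separating $\inte K_*$ from $P^T\inte K$ would give a nonzero $v\in K$ with $v^TP^Tx\le0$ for all $x\in K$, which fails at $x=v$. For $a\in U$, the matrix $T_a=aa^TP/|a|^2$ is a projection that preserves $K$, and
\begin{equation} \label{eq:proj}
x^TPT_ax=\frac{(a^Tx)^2-(a^TWx)^2}{|a|^2}\le|x|^2=x^TPx .
\end{equation}

Suppose that $|a|=1$ and that $v^TWv'=0$ for all $v,v'\perp a$. Then $W=(Wa)a^T-a(Wa)^T$, so the range of $W$ is a plane containing $a$. As $U$ is not contained in a plane, this cannot hold for all unit vectors in $U$. We can therefore choose orthonormal vectors $a,b_1,b_2$ with $a\in U$ and $\kappa=b_2^TWb_1>0$.

Fix $r>0$ such that the closed ball of radius $r$ around $a$ lies in $U$. For $N\ge3$ and $\Delta=2\pi/N$, put
\[
v_j=b_1\cos j\Delta+b_2\sin j\Delta,\qquad a_j=a+rv_j .
\]
Then $T_{a_j}a_{j-1}=\chi_ja_j$, where
\[
\chi_j=1+\frac{r(v_j-v_{j-1})^TWa+r^2(\cos\Delta-1+\kappa\sin\Delta)}{1+r^2}.
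\]
We have $\chi_j-1=O(1/N)$ uniformly in $j$, and the terms containing $Wa$ sum to zero. Thus
\[
\sum_{j=1}^N\log\chi_j=\frac{2\pi\kappa r^2}{1+r^2}+O(1/N).
\]
Fix $N$ so that this is positive. Since $a_N=a_0$, the product $T_{a_N}\cdots T_{a_1}$ has the eigenvalue $\prod_j\chi_j>1$.

As $\tau\to\infty$, we have $e^{\tau(T_{a_j}-I)}\to T_{a_j}$. Put $A_j=T_{a_j}-(1+\epsilon)I$, choosing first $\tau$ large and then $\epsilon>0$ small. Then $e^{\tau A_N}\cdots e^{\tau A_1}$ has spectral radius greater than one, so $\mu(\mathcal A)>0$. Condition (\ref{eq:lyap}) follows from (\ref{eq:proj}), and (\ref{eq:pos}) holds after multiplying all modes by $\alpha/(1+\epsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm:gain}]
Replacing $(A_j,B_j,C_j,P)$ by $(A_j/\alpha,B_j/\alpha,C_j,\alpha P)$ and rescaling time preserves (\ref{eq:ric}), the angle and the gain. So assume $\alpha=1$ and $\sigma=\delta$. Since (\ref{eq:ric}) implies (\ref{eq:lyap}), stability follows from Theorem \ref{thrm:bound}.

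The inequalities (\ref{eq:ric}) remain true for some $\gamma_0\in(0,\gamma)$. Completing the square gives
\begin{equation} \label{eq:dissipation}
2y^TP(A_jy+B_ju)+|C_jy|^2\le\gamma_0^2|u|^2
\end{equation}
for all $y\in\R^n$ and $u\in\R^m$. By convexity, the same holds for $(A(t),B(t),C(t))$.

First let $u\in L_2$ take values in $K_u$, and extend it by zero to $t<0$. Apply Lemma \ref{lem:comparison} with $K=K_x$ and $w=Bu$. Integrating (\ref{eq:dissipation}) over $\R$ and using (\ref{eq:y}), we get $\lVert Cy\rVert\le\gamma_0\lVert u\rVert$. Further, $0\preceq_{K_z}z\preceq_{K_z}Cy$ for almost all $t\ge0$. Self-duality of $K_z$ gives
\[
|Cy|^2-|z|^2=(Cy-z)^T(Cy+z)\ge0,
\]
and so $\lVert z\rVert\le\gamma_0\lVert u\rVert$.

For a general $u\in L_2$, write $u=u_+-u_-$ pointwise as in Lemma \ref{lem:cones}(iii). The corresponding outputs $z_\pm$ take values in $K_z$, so $z_+^Tz_-\ge0$. Hence
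\[
\lVert z_+-z_-\rVert\le\lVert z_++z_-\rVert\le\gamma_0\lVert u_++u_-\rVert=\gamma_0\lVert u\rVert .
\]

For the converse, take $\mathcal A$, $P$, the signal and the trajectory $\bar x$ from Theorem \ref{thrm:sharp}, with $(2\theta/\pi-\varepsilon)\alpha>\sigma$. Let $B_j=C_j=\eta I$ with $\eta>0$ so small that (\ref{eq:ric}) holds. The input equal to $e^{-\sigma t}\bar x(t)$ on $[0,1]$ and zero afterwards produces $z(t)=\eta^2e^{-\sigma t}\bar x(t)$ for $t\ge1$. This output is not in $L_2$.
\end{proof}

\section{Conclusions} \label{sec:conclusions}
We have determined what a common nonsymmetric solution guarantees under arbitrary time variation, for modes such that $A_j+\alpha I$ preserves a proper cone. In dimension three and above, no nonsymmetric $P$ certifies stability for all such families that share it. The damage is nevertheless limited: the added damping $2\theta(P)\alpha/\pi$ restores stability and, for self-dual input and output cones, the gain bound. No smaller amount works in all dimensions.

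The nonsymmetric conditions of \cite{ebihara,vladu} can therefore be applied to switched systems with a known margin, and they can then be far less conservative than their symmetric counterparts. The best constant in a fixed dimension $n\ge3$, or for a fixed number of modes, remains open.

\end{document}
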